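\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Dual-equivariant quantum gates: A short proof by partial traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum models for geometric data need gates that respect both rotations and permutations.
Park and Park showed that the $n$-qubit gates commuting with global $\SU(2)$ rotations and with a permutation group $H$ are exactly the exponentials of $H$-twirled skew-Hermitian combinations of permutations.
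Their proof rests on Schur--Weyl duality.
In this work, we prove the theorem from the definitions by a short induction on $n$.
Multiplying a rotation-equivariant operator by one fixed invertible matrix turns it into a sum of swaps times equivariant operators on $n-1$ qubits, and comparing dimensions completes the step.
The proof uses no irreducible representations, double centralizer theorem, polarization, or Haar integration, and it applies to qudits of any dimension.
We also recover the dimension formulas for the qubit gate space by counting bit strings.
\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit inherits a symmetry when each of its gates commutes with the corresponding group action.
Equivariant quantum machine learning is built on this principle, and its gates are commonly obtained by averaging a generator over the group~\cite{larocca,meyer,nguyen}.
For global rotations of qubits, linear combinations of qubit permutations supply the generators~\cite{zheng,east}.

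Point clouds and molecules have a second symmetry, since their points can be relabeled.
To treat both symmetries in their HyQuRP model, Park and Park~\cite{park} characterized the \emph{dual-equivariant} gates, which commute with global $\SU(2)$ rotations and with a subgroup $H$ of the symmetric group $\Sym_n$.
Their main theorem~\cite[Theorem~4]{park} identifies these gates with the operators $\exp(\cT_H[A])$, where $A$ is a skew-Hermitian combination of permutations and $\cT_H$ averages over $H$.

The difficult part of that theorem is to show that an operator commuting with all global rotations is a combination of permutations.
This is one half of Schur--Weyl duality, also known as the first fundamental theorem of invariant theory~\cite{weyl,gw}.
Already for trivial $H$, the theorem is equivalent to this fact for qubits, so a self-contained proof must establish it.
The usual proof is indirect: it computes the commutant of the permutations and then exchanges the two groups by the double centralizer theorem~\cite{gw,etingof}.

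In this paper, we give a direct proof that removes one qubit at a time.
It uses the quadratic Casimir operator, as does the closest earlier argument we know, Dahlqvist's derivation of Schur--Weyl duality from Brownian motion~\cite{dahlqvist}.
Section~\ref{sec:comparison} compares our argument with that one and with other proofs.
Our contributions are the following:
\begin{itemize}
\item We prove the theorem of Park and Park for every $n$, every $H\le\Sym_n$, and every local dimension $d$ (Sec.~\ref{sec:structure}). Apart from differentiating a matrix exponential, the proof uses only elementary linear algebra.
\item As a supplement, we derive their dimension formulas, for all block sizes, without the Schur--Weyl decomposition (Sec.~\ref{sec:dimension}).
\end{itemize}

\section{Preliminaries}

This section fixes notation and checks the elementary facts used in the proof.

\subsection{Rotations, permutations, and twirling}

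Fix $d\ge2$; the qubit setting of Ref.~\cite{park} is $d=2$.
On $(\mathbb{C}^d)^{\otimes n}$, a matrix $U\in\SU(d)$ acts as $U^{\otimes n}$, and $\sigma\in\Sym_n$ acts as the unitary $\Pi(\sigma)$ that moves the tensor factor at site $i$ to site $\sigma(i)$.
Define
\begin{equation}
\cA_n:=\operatorname{span}_{\mathbb{C}}\{\Pi(\sigma):\sigma\in\Sym_n\},
\qquad
\cC_n:=\{M:[M,U^{\otimes n}]=0\text{ for all }U\in\SU(d)\}.
\end{equation}
Both spaces are closed under multiplication, and $\cA_0=\cC_0=\mathbb{C}$.
Permuting the identical factors of $U^{\otimes n}$ does not change it, so $\cA_n\subseteq\cC_n$.
The twirl over a subgroup $H\le\Sym_n$ is
\begin{equation}
\label{eq:twirl}
\cT_H[M]:=\frac{1}{|H|}\sum_{\sigma\in H}\Pi(\sigma)M\Pi(\sigma)^\dagger .
\end{equation}

We write $X^{(i)}$ for a $d\times d$ matrix $X$ acting on site $i$, and $S_{ij}$ for the swap of sites $i$ and $j$, with $S_{ii}:=I$.
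Thus, for all $i$ and $j$,
\begin{equation}
\label{eq:swap}
X^{(j)}=S_{ij}X^{(i)}S_{ij}.
\end{equation}

\subsection{Partial trace}

Let $E_{\mu\nu}:=\ket{\mu}\bra{\nu}$ for $0\le\mu,\nu<d$, and let $\Tr_i$ be the partial trace over site $i$.
Every operator $Y$ on $n$ sites satisfies
\begin{align}
\sum_{\mu,\nu}E^{(i)}_{\mu\nu}\,Y\,E^{(i)}_{\nu\mu}&=I_i\otimes\Tr_i[Y],
\label{eq:ptrace}\\
\Tr_i\bigl[U^{\otimes n}\,Y\,(U^\dagger)^{\otimes n}\bigr]&=U^{\otimes(n-1)}\,\Tr_i[Y]\,(U^\dagger)^{\otimes(n-1)},
\label{eq:covariance}
\end{align}
where $I_i$ is the identity placed at site $i$.
By linearity it suffices to check these on product operators, where they reduce to $\sum_{\mu,\nu}\ket{\mu}\bra{\nu}X\ket{\nu}\bra{\mu}=\Tr[X]\,I$ and $\Tr[UXU^\dagger]=\Tr[X]$.
Equation~\eqref{eq:covariance} shows that $\Tr_i$ maps $\cC_n$ into $\cC_{n-1}$.

\section{Theory of dual-equivariant gates from partial traces}

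We first write rotation equivariance in its standard infinitesimal form and then prove the main theorem.
The dimension formulas, examples, and comparison that follow are not needed for that proof.

\subsection{Constraints from rotation equivariance}

\begin{observation}
\label{obs:generators}
Every $M\in\cC_n$ commutes with the operators $L_{\mu\nu}:=\sum_{i=1}^nE^{(i)}_{\mu\nu}$.
\end{observation}

\begin{proof}
If $X$ is traceless and skew-Hermitian, then $e^{tX}\in\SU(d)$ for real $t$.
Differentiating $[M,(e^{tX})^{\otimes n}]=0$ at $t=0$ gives $[M,\sum_iX^{(i)}]=0$.
This relation is linear in $X$ and also holds for $X=I$.
Since $I$ and the traceless skew-Hermitian matrices span all matrices over $\mathbb{C}$, it holds for $X=E_{\mu\nu}$.
\end{proof}

\subsection{General form of dual-equivariant gates}
\label{sec:structure}

\begin{proposition}
\label{pro:commutant}
For every $n\ge0$, we have $\cC_n=\cA_n$.
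\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial.
For $n\ge1$, consider the Casimir operator
\begin{equation}
\Omega:=\sum_{\mu,\nu}L_{\mu\nu}L_{\nu\mu}=\sum_{\mu,\nu}L_{\nu\mu}^\dagger L_{\nu\mu}.
\end{equation}
It is invertible: if $\Omega v=0$, then $\sum_{\mu,\nu}\|L_{\nu\mu}v\|^2=0$, and so $nv=\sum_\mu L_{\mu\mu}v=0$.

Let $M\in\cC_n$.
Applying Observation~\ref{obs:generators}, Eq.~\eqref{eq:swap}, and Eq.~\eqref{eq:ptrace}, in that order, gives
\begin{equation}
\label{eq:key}
\Omega M
=\sum_{\mu,\nu}L_{\mu\nu}\,M\,L_{\nu\mu}
=\sum_{i,j}\sum_{\mu,\nu}E^{(i)}_{\mu\nu}\,(MS_{ij})\,E^{(i)}_{\nu\mu}\,S_{ij}
=\sum_{i,j}\bigl(I_i\otimes\Tr_i[MS_{ij}]\bigr)\,S_{ij}.
\end{equation}
Since $MS_{ij}\in\cC_n$, we have $\Tr_i[MS_{ij}]\in\cC_{n-1}$.
By induction, this partial trace is a combination of permutations of the sites other than $i$.
Hence $\Omega M\in\cA_n$.

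Thus $M\mapsto\Omega M$ is an injective linear map from the finite-dimensional space $\cC_n$ into its subspace $\cA_n$.
The two spaces are therefore equal.
\end{proof}

The passage from operators to gates is the usual spectral logarithm, which Ref.~\cite{park} also uses.

\begin{theorem}[Theorem~4 of Ref.~\cite{park} when $d=2$]
\label{thm:main}
Let $H\le\Sym_n$, and let $Q$ be a unitary on $(\mathbb{C}^d)^{\otimes n}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $Q$ commutes with $U^{\otimes n}$ for all $U\in\SU(d)$ and with $\Pi(\sigma)$ for all $\sigma\in H$;
\item[(ii)] $Q=\exp(\cT_H[A])$ for some $A\in\cA_n$ with $A^\dagger=-A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i).
For each eigenvalue $e^{\mathrm{i}\theta}$ of $Q$, with $0\le\theta<2\pi$, let $A$ act as $\mathrm{i}\theta$ on the corresponding eigenspace.
Then $A^\dagger=-A$ and $e^A=Q$.
An operator commuting with $Q$ preserves these eigenspaces, so it commutes with $A$.
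Applied to $\Pi(\sigma)$ with $\sigma\in H$, this gives $\cT_H[A]=A$.
Applied to $U^{\otimes n}$, it gives $A\in\cC_n$, so $A\in\cA_n$ by Proposition~\ref{pro:commutant}.
This proves (ii).

Assume (ii).
The operator $\cT_H[A]$ lies in $\cA_n$, so it commutes with every $U^{\otimes n}$.
It also commutes with $\Pi(\tau)$ for $\tau\in H$, since conjugation by $\Pi(\tau)$ only reorders the sum in Eq.~\eqref{eq:twirl}.
Both properties pass to its exponential $Q$.
\end{proof}

\subsection{The $H$-invariant subspace and its dimension}
\label{sec:dimension}

We now take $d=2$.
Let $\cA_n^H$ and $\mathbb{C}[\Sym_n]^H$ be the subspaces of $\cA_n$ and of the group algebra that are fixed under conjugation by $H$.
The generators $\cT_H[A]$ in Theorem~\ref{thm:main} are the skew-Hermitian elements of $\cA_n^H$.
We write $\chi^{(n-k,k)}$ for the irreducible character of $\Sym_n$ labeled by $(n-k,k)$.

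\begin{proposition}
\label{pro:dimension}
For $d=2$ and every $H\le\Sym_n$,
\begin{equation}
\label{eq:dimension}
\dim\cA_n^H=\frac{1}{|H|}\sum_{\sigma\in H}\sum_{k=0}^{\lfloor n/2\rfloor}\chi^{(n-k,k)}(\sigma)^2 .
\end{equation}
\end{proposition}

Appendix~\ref{app:dimension} proves this by counting fixed bit strings.
It quotes one result, Young's rule, and only to rewrite the count in terms of characters.

Next, divide $n=bN$ qubits into $N$ blocks of size $b$.
For a partition $\lambda$ with $m_r$ parts equal to $r$, put $z_\lambda:=\prod_{r\ge1}r^{m_r}m_r!$, and let $\widetilde\lambda$ be the partition with $bm_r$ parts equal to $r$.

\begin{corollary}[Propositions~5 and~6 and Appendix~B\,5 of Ref.~\cite{park}]
\label{cor:blocks}
Let $H\cong\Sym_N$ be the group that permutes the blocks and keeps the order within each block. Then
\begin{equation}
\dim\mathbb{C}[\Sym_{bN}]^H=\sum_{\lambda\vdash N}\prod_{r\ge1}r^{(b-1)m_r}\frac{(bm_r)!}{m_r!},
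\qquad
\dim\cA_{bN}^H=\sum_{\lambda\vdash N}\frac{1}{z_\lambda}\sum_{k=0}^{\lfloor bN/2\rfloor}\chi^{(bN-k,k)}(\widetilde\lambda)^2 .
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:blocks}.
The pair-permuting group of HyQuRP is the case $b=2$.

\subsection{Examples}

Setting $M=I$ in Eq.~\eqref{eq:key} and using $\Tr_i[S_{ij}]=I$ for $i\ne j$ recovers the known formula (see, e.g., Ref.~\cite{levy})
\begin{equation}
\Omega=nd\,I+\sum_{i\ne j}S_{ij}.
\end{equation}
Since $\Omega^{-1}$ is a polynomial in $\Omega$, Eq.~\eqref{eq:key} is also a recursion that expands a given $M\in\cC_n$ in permutations.

We run it for qubits.
For $n=1$ it reads $2M=\Tr[M]\,I$.
For $n=2$ and $S=S_{12}$, applying the case $n=1$ to the four partial traces gives $(4I+2S)M=\Tr[M]\,I+\Tr[MS]\,S$.
As $(4I+2S)^{-1}=(2I-S)/6$, we obtain
\begin{equation}
M=\frac{2\Tr[M]-\Tr[MS]}{6}\,I+\frac{2\Tr[MS]-\Tr[M]}{6}\,S,
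\end{equation}
the form familiar from Werner states~\cite{werner}.

To illustrate Proposition~\ref{pro:dimension}, take two pairs of qubits.
The identity fixes $1$, $4$, and $6$ bit strings of weights $0$, $1$, and $2$, while the exchange of the pairs fixes $1$, $0$, and $2$.
The characters are the successive differences of these numbers [Eq.~\eqref{eq:young}].
Hence
\begin{equation}
\dim\cA_4^H=\tfrac12\bigl[(1+9+4)+(1+1+4)\bigr]=10,
\end{equation}
in agreement with Ref.~\cite{park}.

\subsection{Comparison to other proofs}
\label{sec:comparison}

Proposition~\ref{pro:commutant} is classical, and Park and Park take it from Schur--Weyl duality.
Written out in full, the standard proof has four steps~\cite{gw,etingof}:
(1) $\cA_n$ is semisimple, by Maschke's theorem;
(2) it therefore equals its double commutant;
(3) its commutant is spanned by the powers $X^{\otimes n}$ of $d\times d$ matrices, by polarization or an irreducibility argument;
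(4) an element of $\cC_n$ commutes with all these powers, by complexification and density or by an identity for symmetric polynomials.
Our proof keeps only Observation~\ref{obs:generators}, which is the opening of step~(4).
The invertibility of $\Omega$ and Eq.~\eqref{eq:key} replace all the rest.
In particular, the commutant of the permutations is never computed.

Invariant theory offers other routes.
Weyl's proof is an induction based on the Capelli identities~\cite{weyl}, and a recent elementary account combines his polarization theorem with a matrix normal form~\cite{dfk}.
For qubits, one may instead identify operators with $2n$-qubit states, prove that products of singlets span the invariant states~\cite{rtw}, and convert each pairing back into permutations.
These routes translate the problem into a spanning theorem for another space, which must then be proved.
Our induction works with the operator $M$ itself.

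Dahlqvist's proof~\cite{dahlqvist} also avoids representation theory, and it shares two ingredients with ours.
He expresses the Casimir operator on mixed tensors through swaps and contractions (his Lemma~4.2), and Eq.~\eqref{eq:key} is a form of the statement that this operator annihilates $M$.
He also uses the central circle of $\mathrm{U}(d)$ to make unmixed moments decay, which corresponds to our use of $\sum_\mu L_{\mu\mu}=nI$.
His argument computes the moments of Brownian motion as sums over partial matchings and then takes their long-time limit, obtaining integration formulas along the way.
For the commutant alone, our induction makes the stochastic process, the matchings, and the limit unnecessary.

Two further ideas are related to Eq.~\eqref{eq:key}.
Itoh~\cite{itoh} determines commutants, including the one in Schur--Weyl duality, by inserting Euler-type operators, after building a calculus of derivations on an extension of the tensor algebra.
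Recursions that lower the tensor degree are also familiar from the Weingarten calculus~\cite{cm}.
To our knowledge, the short induction in Proposition~\ref{pro:commutant} has not appeared before, and it is the only part of this paper that we put forward as new.

\section{Conclusion and Discussion}

We have proved the characterization of dual-equivariant gates for every permutation subgroup and every local dimension, using one identity between the Casimir operator and partial traces.
The argument gives the half of Schur--Weyl duality that the theorem needs.
It does not give the decomposition of $(\mathbb{C}^d)^{\otimes n}$ into irreducible representations, which neither the theorem nor the dimension formulas require.
The proof also yields a procedure for expanding an equivariant generator in permutations.
That procedure handles matrices of exponential size, and we make no claim about its efficiency.

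\appendix

\section{Proofs of the dimension formulas}

\subsection{Proof of Proposition~\ref{pro:dimension}}
\label{app:dimension}

We follow the classical Cayley--Sylvester method, which counts invariants as the kernel of a raising operator.
See Ref.~\cite{proctor} for a linear-algebra account of the method, and Ref.~\cite{bdhz} for related counts with rotational and permutational symmetry.

Write $|x|$ for the Hamming weight of $x\in\{0,1\}^n$.
Let $f_k(\sigma)$ be the number of strings of weight $k$ fixed by $\sigma$, so that $f_k=0$ unless $0\le k\le n$.
Young's rule~\cite{james} states that $f_k=\sum_{j=0}^k\chi^{(n-j,j)}$ for $0\le k\le n/2$.
Equivalently,
\begin{equation}
\label{eq:young}
\chi^{(n-k,k)}=f_k-f_{k-1}\qquad(0\le k\le n/2).
\end{equation}

\begin{proof}
Let $\cE_m$ be the span of the operators $\ket{x}\bra{y}$ with $|x|-|y|=m$.
The maps $D_+Y:=[L_{10},Y]$ and $D_-Y:=[L_{01},Y]$ send $\cE_m$ to $\cE_{m+1}$ and $\cE_{m-1}$, respectively.
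They are adjoint to each other for the inner product $\Tr[Y^\dagger Z]$.
The operator $[L_{10},L_{01}]=L_{11}-L_{00}$ acts on $\ket{x}$ as $2|x|-n$, so $D_+D_--D_-D_+$ acts on $\cE_m$ as $2m$.
Hence
\begin{equation}
\label{eq:norms}
\|D_-Y\|^2=\|D_+Y\|^2+2m\|Y\|^2\qquad(Y\in\cE_m).
\end{equation}
Taking $m=1$ shows that $D_-:\cE_1\to\cE_0$ is injective.
Its adjoint $D_+:\cE_0\to\cE_1$ is therefore surjective.

We claim that the kernel of this surjection is $\cA_n$.
Permutations preserve weight and commute with $L_{10}$, so they lie in the kernel.
Conversely, suppose that $Y\in\cE_0$ and $D_+Y=0$.
Then $D_-Y=0$ by Eq.~\eqref{eq:norms}, and $Y$ commutes with $L_{00}$ and $L_{11}$ because it preserves weight.
So $Y$ commutes with $\exp(\sum_iX^{(i)})=(e^X)^{\otimes n}$ for every $2\times2$ matrix $X$.
Every element of $\SU(2)$ is an exponential, so $Y\in\cC_n=\cA_n$.

Conjugation by $\Pi(\sigma)$ commutes with $D_+$.
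Its trace on $\cA_n$ is therefore its trace on $\cE_0$ minus its trace on $\cE_1$.
It permutes the basis elements $\ket{x}\bra{y}$ and fixes one exactly when $\sigma$ fixes both $x$ and $y$.
With $f_k=f_k(\sigma)$, its trace on $\cA_n$ is thus
\begin{equation}
\label{eq:trace}
\sum_{k\in\mathbb{Z}}f_k^2-\sum_{k\in\mathbb{Z}}f_kf_{k-1}
=\frac12\sum_{k=0}^{n+1}(f_k-f_{k-1})^2
=\sum_{k=0}^{\lfloor n/2\rfloor}(f_k-f_{k-1})^2 .
\end{equation}
For the last equality, flipping all bits gives $f_k=f_{n-k}$.
The difference $f_k-f_{k-1}$ therefore changes sign under $k\mapsto n+1-k$, and it vanishes at $k=(n+1)/2$ when $n$ is odd.

Finally, $\cT_H$ maps $\cA_n$ into $\cA_n^H$ and fixes $\cA_n^H$ pointwise, so its trace on $\cA_n$ equals $\dim\cA_n^H$.
Averaging Eq.~\eqref{eq:trace} over $\sigma\in H$ and substituting Eq.~\eqref{eq:young} gives Eq.~\eqref{eq:dimension}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:blocks}}
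\label{app:blocks}

This step is the same count by cycle type as in Ref.~\cite{park}.

\begin{proof}
A permutation of cycle type $\lambda$ has a centralizer of order $z_\lambda$, so $\Sym_N$ has $N!/z_\lambda$ elements of that type.
An $r$-cycle of blocks consists of $b$ disjoint $r$-cycles of qubits, so these elements act on the qubits with cycle type $\widetilde\lambda$.
Collecting the terms of Eq.~\eqref{eq:dimension} by $\lambda$ gives the second formula.

On $\mathbb{C}[\Sym_{bN}]$, the trace of conjugation by $\sigma$ is the number of permutations commuting with $\sigma$.
Averaging over $H$ gives $\dim\mathbb{C}[\Sym_{bN}]^H=\sum_{\lambda\vdash N}z_{\widetilde\lambda}/z_\lambda$, which is the first formula.
\end{proof}

\end{document}
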